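# The Cost of a Monotonicity Wrapper: Tight Bounds for Noisy Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-oriented data discovery treats a downstream task as a black box that scores sets of augmentations. Its analysis assumes that adding an augmentation never lowers the score. Measured scores violate this assumption, and the METAM framework proposes to restore it by wrapping the task. We ask what such a wrapper must cost when the score is already within $\epsilon$ of a monotone function on every set.

For $n$ candidates and $q$ task queries per call, we show that the optimal error is $\Theta(\min\{1,\epsilon n/r\})$, where $r$ is the largest integer with $\sum_{i<r}\binom ni\le q$. Thus every wrapper with a polynomial budget amplifies small noise by a factor of order $n$. The lower bound survives unlimited preprocessing and an index of $2^{0.99n}$ bits. Submodularity raises the noise level that a polynomial budget can tolerate by a logarithmic factor, and by no more.

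## I. Introduction

A data discovery system can improve a task by joining the task's input with tables from a repository. METAM, introduced by Galhotra, Gong and Castro Fernandez [1], chooses these augmentations by querying the task's utility. One of its three design properties is monotonicity. The authors report that classification tasks often violate it, and argue that any utility can be made monotone by a wrapper that skips harmful augmentations.

Skipping keeps the utility from falling along one run of a search. The approximation analysis needs more: it compares the optimal set with its union with the current solution [1, Lemma 3], and the search may evaluate neither. To supply this inequality, a wrapper must define a monotone function on all sets. It must also stay close to the original utility, since a constant function is monotone too.

We study the most favorable case, in which the task is monotone apart from a small error $\epsilon$, such as validation noise. A monotone function within $\epsilon$ then exists by assumption. **How close can a wrapper get if each call may run the task only $q$ times?** We answer this in three settings.

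**General utilities.** We determine the optimal error up to an absolute constant for all $n$, $q$ and $\epsilon$ (Theorem 1). A polynomial budget is only a constant factor better than a single query. The main technical contribution is the lower bound, which allows adaptivity, shared randomness and an exponentially large index. Earlier lower bounds for restoring monotonicity [2], [3] make no promise that the input is uniformly close to monotone.

**Wrappers with memory.** A wrapper that records all its answers avoids the loss. We show that avoiding it requires memory linear in the number of calls, up to a factor $O(nq)$ (Theorem 2).

**Utilities with a submodularity ratio.** METAM's guarantee concerns utilities with submodularity ratio $\gamma$. For fixed $\gamma>0$ and a large polynomial budget, vanishing error is possible exactly when $\epsilon=o(\log n/n)$ (Theorem 3). For general utilities the condition is $\epsilon=o(1/n)$.

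**Outline.** Section II defines the problem and Section III gives two wrappers. Section IV proves the upper and lower bounds. Section V discusses related work.

## II. Monotonicity Wrappers

### A. Problem Definition

Let $N$ be a set of $n$ candidate augmentations. The utility $u(S)\in[0,1]$ is the task's score after augmenting its input with $S\subseteq N$. A *query* reveals one value of $u$. Throughout, $0<\epsilon\le1$, $1\le q<2^n$, and $\log$ has base 2.

**Definition 1 (Noisy utility).** The class $\mathcal M_\epsilon$ contains the utilities $u$ for which some monotone $f:2^N\to[0,1]$ satisfies $|u(S)-f(S)|\le\epsilon$ for all $S$. For $\gamma\in(0,1]$, the subclass $\mathcal M_{\epsilon,\gamma}$ also requires $f$ to have submodularity ratio [4] at least $\gamma$:
$$\sum_{i\in Y\setminus X}\big(f(X\cup\{i\})-f(X)\big)\ge\gamma\big(f(Y)-f(X)\big)\qquad\text{for all }X\subseteq Y.$$
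Monotone submodular functions satisfy this with $\gamma=1$.

**Definition 2 (Wrapper).** A $q$-query wrapper receives a set $S$, makes at most $q$ adaptive queries to $u$, and returns a number $v(S)$. All calls share one random seed. A wrapper with an *$s$-bit index* can also read, for free, $s$ bits that depend arbitrarily on $u$ and the seed.

**Problem (Monotone wrapping).** A wrapper has *error $E$* on a class if, for every $u$ in the class, with probability at least $2/3$ the function $v$ is monotone and $|v(S)-u(S)|\le E$ for all $S$. Find the optimal error.

### B. Preliminaries and Problem Discussion

Let $r=r(n,q)$ be the largest integer with $\sum_{i<r}\binom ni\le q$. Then $1\le r\le n$ and
$$q<\sum_{i\le r}\binom ni\le(en/r)^r.\tag{1}$$
If $q$ is polynomial in $n$, then $r=O(1)$.

We use Hoeffding's inequality [5]: the mean of $m$ samples in $[0,1]$ differs from its expectation by more than $\delta$ with probability at most $2e^{-2m\delta^2}$. This holds for independent samples and for uniform sampling without replacement.

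Four baselines illustrate the problem.

- **Skip harmful augmentations.** Scan $S$ in order and discard each element that lowers the utility. The result need not be monotone. If $u(\emptyset)=u(\{1,2\})=0$, $u(\{1\})=\epsilon$ and $u(\{2\})=2\epsilon$, the rule returns $2\epsilon$ on $\{2\}$ and $\epsilon$ on $\{1,2\}$.
- **Take the best subset.** The function $\max_{T\subseteq S}u(T)$ is monotone and has error $2\epsilon$, but takes $2^{|S|}$ queries.
- **Pad by size.** The function $u(S)+2\epsilon|S|$ is monotone and takes one query, but has error $2\epsilon n$. Tardos used this device to make an approximation of the Lovász number monotone [6].
- **Record every answer.** Clamp $u(S)$ between the largest earlier answer on a subset of $S$ and the smallest earlier answer on a superset. By induction, the answers are consistent with monotonicity and lie within $\epsilon$ of $f$. This rule has error $2\epsilon$, but it depends on the history of calls and falls outside Definition 2.

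## III. Wrapper Algorithms

Both wrappers divide the sets into layers by size. They enforce monotonicity directly within a layer and pad only between layers.

**Algorithm 1 (Layered wrapper).** On input $S$, put $j=\lfloor|S|/r\rfloor$ and return
$$v(S)=\min\Big\{1,\ 2\epsilon j+\max_{T\subseteq S,\ |T|\ge jr}u(T)\Big\}.$$

The second wrapper uses wider layers. A positive submodularity ratio makes it cheap to delete a small random fraction of a set. Two nearby sets become equal whenever the deletion covers their difference, so their calls see some identical query answers.

**Algorithm 2 (Smoothed wrapper).** The parameter is $\eta\in(0,1/2]$. Put $r'=1+\lfloor\log q/(2\log(1/\eta))\rfloor$.

1. The seed consists of independent sets $B_1,\dots,B_q$, each containing every candidate independently with probability $\eta$.
2. For $T\subseteq T'$, let $\operatorname{avg}(T,T')$ be the mean of $u(T\setminus B_i)$ over the indices $i$ with $B_i\supseteq T'\setminus T$, or $0$ if there are none.
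3. On input $S$, put $j=\lfloor|S|/r'\rfloor$ and return
$$v(S)=4\epsilon j+\max_{T\subseteq S,\ |T|\ge jr'}\ \ \min_{T'\supseteq S,\ |T'|<(j+1)r'}\operatorname{avg}(T,T').$$

If $T\subseteq S\subseteq T'$ and $B_i\supseteq T'\setminus T$, then $T\setminus B_i=S\setminus B_i$. The $q$ queries $u(S\setminus B_i)$ therefore determine every average in step 3. We count only queries, and the enumeration in step 3 can take superpolynomial time.

## IV. Performance Guarantees

### A. General Utilities

The lower bound follows a long increasing sequence of sets. Each consecutive pair belongs to a different noisy utility, in which the score drops by at most $\epsilon$. A call at an intermediate set cannot tell which of its two pairs is being tested. Its answers must therefore be nondecreasing along the whole sequence, while the drops accumulate.

**Definition 3 (Hard chain).** A *hard chain with drop $D>0$* has a fixed length $1\le L\le n$. It consists of random sets $S_0\subseteq\dots\subseteq S_L$ and random set functions $\phi_0,\dots,\phi_L$ (*views*) and $u_1,\dots,u_L$ (*links*) with values in $[0,1]$, such that:

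- **(H1)** $u_1(S_0)-u_L(S_L)=D$.
- **(H2)** For every $t$, each $i\in\{t-1,t\}$ and every fixed set $X$,
$$\Pr[u_t(X)\ne\phi_i(X)\mid S_i,\phi_i]\le\frac1{4nq}.$$

A *test* drawn from the chain is the triple $(u_t,S_{t-1},S_t)$ for an independent uniform $t$. Answers $y,y'$ on its two sets *pass* if $y\le y'$ and each differs from the corresponding value of $u_t$ by less than $D/2$.

**Theorem 1.** *The optimal error of a $q$-query wrapper on $\mathcal M_\epsilon$ is $\Theta(\min\{1,\epsilon n/r\})$, with absolute constants. Algorithm 1 attains it. The lower bound holds even with an index of $2^{0.99n}$ bits.*

*Proof.* Algorithm 1 deletes fewer than $r$ elements from $S$, so it makes at most $q$ queries. For $T\subseteq S$ we have $u(T)\le u(S)+2\epsilon$. Hence
$$0\le v(S)-u(S)\le\min\{1,2\epsilon(j+1)\}\le\min\{1,4\epsilon n/r\}.$$
Let $S\subseteq S'$ lie in layers $j\le j'$. If $j=j'$, the maximum for $S'$ ranges over more sets. If $j<j'$, every $T\subseteq S$ satisfies $2\epsilon j+u(T)\le2\epsilon j'+u(S')$. In both cases $v(S)\le v(S')$.

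For the lower bound, put $R=n/r$. The utility that equals $\epsilon$ on $\emptyset$ and $0$ elsewhere forces error $\epsilon/2$. We may therefore assume that $R$, and hence $n$, exceeds a large absolute constant. Since $n=rR\le(eR)^r$, inequality (1) gives
$$20nq\le R^{5r}\le2^{n/1000}.\tag{2}$$

Lemma 3 below gives a hard chain on a set $N_0$ of at most $n/200$ candidates. Its drop is $D=\Omega(\min\{1,\epsilon R\})$, and every link satisfies
$$u_t(X)\le u_t(Y)+\epsilon\qquad\text{for all }X\subseteq Y.\tag{3}$$

We place many tests in one utility. Let $z=\lfloor|N\setminus N_0|/2\rfloor$, and choose distinct $z$-subsets $Z_1,\dots,Z_K$ of $N\setminus N_0$ as *addresses*. Any $K\le2^{0.995n}/(n+1)$ is possible. Draw an independent test for each address $a$, add $Z_a$ to its two sets, and let its functions ignore the candidates outside $N_0$.

On $\mathcal X_a=\{X:X\setminus N_0=Z_a\}$, let $u$ be the link of test $a$. Elsewhere, let $u(X)$ be $1$ if $|X\setminus N_0|>z$ and $0$ otherwise.

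Then $u$ satisfies (3). Indeed, if $X\subseteq Y$ and $X\setminus N_0\ne Y\setminus N_0$, then $u(X)=0$ or $u(Y)=1$. Thus $u$ is within $\epsilon$ of the monotone function $Y\mapsto\max_{X\subseteq Y}u(X)$, and $u\in\mathcal M_\epsilon$.

By (2), we can take $K\ge6nq(2^{0.99n}+1)$. A wrapper with error less than $D/2$ passes all tests with probability at least $2/3$. The same then holds for some fixed seed, contradicting Lemma 1. ∎

**Lemma 1 (Many tests).** *Draw $K\ge6nq(s+1)$ independent tests $(u^a,S^a,T^a)$, each from a hard chain with drop $D$. Let $\mathcal X_1,\dots,\mathcal X_K$ be fixed disjoint families such that always $S^a,T^a\in\mathcal X_a$. Let $u$ equal $u^a$ on $\mathcal X_a$ and a fixed function elsewhere. For any deterministic $q$-query wrapper, the probability that some $s$-bit index makes it pass all tests on $u$ is at most $1/e$.*

*Proof.* First consider one chain and one deterministic $q$-query algorithm. Let $y_i$ be its answer on input $S_i$ with oracle $\phi_i$. The queries of this run are determined by $(S_i,\phi_i)$. Apply (H2) and a union bound over at most $2Lq$ comparisons. With probability at least $1/2$, for every $t$ the runs with oracle $u_t$ on $S_{t-1}$ and $S_t$ return $y_{t-1}$ and $y_t$.

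In that event, passing all $L$ pairs would give
$$u_1(S_0)-D/2<y_0\le\dots\le y_L<u_L(S_L)+D/2,$$
contrary to (H1). So the algorithm fails a random test with probability at least $1/(2n)$.

Now fix the index and expose the tests in rounds. In each round, choose the first unexposed test $a$, expose it, and run the wrapper on $S^a$ and $T^a$. Also expose every test whose family is queried. A round exposes at most $2q+1\le3q$ tests, so there are at least $2n(s+1)$ rounds.

At the start of a round, the unexposed tests are still independent and have their original distributions. If we also fix every test other than $a$, the wrapper becomes a deterministic $q$-query algorithm with oracle $u^a$. Each round therefore fails with conditional probability at least $1/(2n)$, and all rounds pass with probability at most $e^{-(s+1)}$. A union bound over the $2^s$ indices finishes the proof. ∎

**Hiding one step.** Let $d,\ell$ and $\rho\ge24$ be positive integers, and put $b=\ell d$ and $w=\rho b$. A *clock* is a set $C$ of size $2w+b$. A *tick* of $C$ replaces a set $S$ by $S'=S\cup\Delta$, where $\Delta$ is a $d$-subset of $C\setminus S$. A clock starts with $|S\cap C|=w$ and ticks at most $\ell$ times, so always
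$$w\le|S\cap C|\le w+b.$$
For a given tick, call a set $X$ *near* if $|(X\triangle S')\cap C|\le5b$. Call it *late* if $|X\cap\Delta|>d/2$, and *early* otherwise. Supersets of late sets are late.

**Lemma 2 (Ticks).** *Fix $C$ and $X$. Each of the following events has probability at most $(24/\rho)^{d/2}$:*

1. *$X$ is near and late, when $S$ is fixed and $\Delta$ is a uniform $d$-subset of $C\setminus S$.*
2. *$X$ is near and early, when $S'$ is fixed and $\Delta$ is a uniform $d$-subset of $S'\cap C$.*

*Proof.* In case 1, $X$ can be near only if it contains at most $5b+d\le6b$ elements of $C\setminus S$. In case 2, it can be near only if it misses at most $5b$ elements of $S'\cap C$. Both populations have size at least $w$. So in either case, at least half of $\Delta$ must fall in a fixed subset of density at most $6/\rho$. Order $\Delta$ randomly and take a union bound over the positions of these elements. The probability is at most $2^d(6/\rho)^{d/2}$. ∎

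To hide steps of size $d=O(r)$, we take $\rho$ to be a power of $R$. One clock then adds only $O(n/\rho)$ elements, whereas the tight bound requires adding $\Omega(n)$. The next construction repeatedly replaces the clock and uses a second clock to hide the replacements.

**Lemma 3 (A long chain).** *If $R=n/r$ exceeds a sufficiently large absolute constant, there is a hard chain on at most $n/200$ candidates whose links satisfy (3) and whose drop is $\Omega(\min\{1,\epsilon R\})$.*

*Proof.* **Parameters.** Set
$$d=100r,\quad\rho=\lceil R^{1/5}\rceil,\quad\ell=\Big\lfloor\frac n{2400\rho d}\Big\rfloor,\quad\tau=\frac1{5\rho^2},\quad\beta=R^{-5r},$$
with $b=\ell d$ and $w=\rho b$. For large $R$, we have $\ell=\Theta(R^{4/5})\ge\rho$ and $n/4800\le w\le n/2400$. We also have $w\tau^2=\Omega(rR^{1/5})$. Together with (2), this gives
$$(24/\rho)^{d/2}\le\rho^{-d/4}\le\beta,\qquad e^{-w\tau^2/2}\le\beta,\qquad5\beta\le\frac1{4nq}.\tag{4}$$
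Put $D=\min\{1,\epsilon\rho\ell\}$. This is the claimed drop, because $\rho\ell=w/d=\Omega(R)$.

**The sets.** Let $N_0$ be the disjoint union of a clock $U$ and a set $V$ of size $9w$. Then $|N_0|\le12w\le n/200$. Initially $S$ consists of $w$ elements of $U$ and $4w$ elements of $V$. These and all later choices are uniform subject to the stated conditions.

The process has $\rho$ epochs. At the start of an epoch, choose a clock $W\subseteq V$ with $w$ elements in $S$ and $w+b$ outside $S$, disjoint from the clock of the preceding epoch if there is one. The epoch consists of $\ell$ ticks of $W$, called *ordinary steps*. Between consecutive epochs there is one *switch*, a step that ticks $U$ and replaces $W$ by the next clock.

In total, $\rho b=w$ elements of $V$ are added. Thus $|V\cap S|$ and $|V\setminus S|$ stay in $[4w,5w]$, and all choices are possible. The clock $U$ ticks $\rho-1\le\ell$ times. Every step adds elements, so $L\le n$.

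A number $\lambda$ starts at $D$ and falls by $D/(\rho\ell)\le\epsilon$ at each ordinary step. It is unchanged at switches and ends at $0$. We call $(S,W)$ the *state*, and write
$$I=(V\cap S)\setminus W,\qquad J=V\setminus(S\cup W).$$
These two sets are constant during an epoch.

**The views.** We use three verdicts, ordered as $-<0<+$. For $C\in\{U,W\}$, define
$$\chi_C(X)=\begin{cases}+&\text{if }|X\cap C|>w+2b,\\-&\text{otherwise, if }|X\cap S\cap C|<w-b,\\0&\text{otherwise.}\end{cases}$$
In epoch $j\in\{1,\dots,\rho\}$, define
$$\psi(X)=\begin{cases}+&\text{if }|X\cap J|/|J|>(\rho-j)\tau,\\-&\text{otherwise, if }|I\setminus X|/|I|>j\tau,\\0&\text{otherwise.}\end{cases}$$
These three functions are monotone in $X$ and equal $0$ at $X=S$.

For verdicts $\alpha,\alpha'$, let $\alpha\triangleright\alpha'$ be $\alpha$ if $\alpha\ne0$, and $\alpha'$ otherwise. This operation is nondecreasing in both arguments. Let $[\cdot]_\lambda$ map $-,0,+$ to $0,\lambda,1$. The view of the current state is
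$$\phi=[\chi_U\triangleright\sigma]_\lambda,\qquad\text{where }\sigma=\psi\triangleright\chi_W.$$
It is monotone, and $\phi(S)=\lambda$.

**The links.** Fix a step, let $C$ be the clock that ticks, and mark quantities after the step with a prime. The tick can only change $\chi_C(X)$ from $-$ to $0$. Moreover, if $\chi'_C(X)=0$, then $|(X\setminus S')\cap C|\le3b$ and $|(S'\setminus X)\cap C|\le2b$, so $X$ is near. Hence
$$\chi_C\le\chi'_C,\qquad\text{and}\qquad\chi_C(X)=\chi'_C(X)\ne0\ \text{ unless $X$ is near.}\tag{5}$$

We define monotone functions $g,g'$ such that $g\le g'+\epsilon$ everywhere and $g=g'$ on sets that are not near.

- For an ordinary step, take $g=\phi$ and $g'=\phi'$. Both properties follow from (5), since $\chi_U$ and $\psi$ do not change and $\lambda$ falls by at most $\epsilon$.
- For a switch, Lemma 4 below gives monotone verdict functions $\underline\sigma\le\overline\sigma$. Take $g=[\chi_U\triangleright\underline\sigma]_\lambda$ and $g'=[\chi'_U\triangleright\overline\sigma]_\lambda$. Both properties again follow from (5).

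The link of the step equals $g$ on early sets and $g'$ on late sets. To check (3), let $X\subseteq Y$. If both sets are early or both are late, use the monotonicity of $g$ or $g'$. Otherwise $X$ is early and $Y$ is late, and $g(X)\le g(Y)\le g'(Y)+\epsilon$.

**Hardness.** The first and last steps are ordinary. The set $S_0$ is early for the first, and $S_L$ is late for the last. So $u_1(S_0)=D$ and $u_L(S_L)=0$, which is (H1).

Given the old state of a step, $\Delta$ is uniform in $C\setminus S$. The law of the whole process is invariant under permutations of $U$ and of $V$. Hence, given the new state, $\Delta$ is uniform in $S'\cap C$.

The link can differ from $\phi$ at $X$ only if $X$ is near and late, or the step is a switch and $\underline\sigma(X)\ne\sigma(X)$. Given the old state, this has probability at most $5\beta$, by Lemmas 2 and 4 and (4). Likewise, the link can differ from $\phi'$ only if $X$ is near and early, or the step is a switch and $\overline\sigma(X)\ne\sigma'(X)$. Given the new state, this has probability at most $5\beta$. At each time the state determines the set and the view, so (4) yields (H2). ∎

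**Lemma 4 (Switches).** *For each switch of the process above, there are monotone verdict functions $\underline\sigma\le\overline\sigma$ such that, for every fixed $X$,*
$$\Pr[\underline\sigma(X)\ne\sigma(X)\mid S,W]\le4\beta,\qquad\Pr[\overline\sigma(X)\ne\sigma'(X)\mid S',W']\le4\beta.$$

*Proof.* Let the switch lead from epoch $j$ to epoch $j+1$. Put $I^*=I\cap I'$ and $J^*=J\cap J'$. These sets have deterministic sizes, each at least $4w-(2w+b)\ge w$.

The *density* of $X$ in a set $A$ is $|X\cap A|/|A|$. Call $X$ *old-typical* if its densities in $I^*$ and $J^*$ are within $\tau/2$ of its densities in $I$ and $J$, respectively. Define *new-typical* in the same way, with $I',J'$ in place of $I,J$.

By permutation invariance, given the old state, $I^*$ and $J^*$ are uniform subsets of $I$ and $J$ of their respective sizes. Given the new state, they are uniform subsets of $I'$ and $J'$. By Hoeffding's inequality and (4), a fixed set fails each kind of typicality with the corresponding conditional probability at most $4e^{-w\tau^2/2}\le4\beta$.

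We claim that $\sigma(X)\le\sigma'(Y)$ whenever $X\subseteq Y$, $X$ is old-typical and $Y$ is new-typical. Comparing densities through $J^*$ and $I^*$ gives
$$\frac{|Y\cap J'|}{|J'|}\ge\frac{|X\cap J|}{|J|}-\tau,\qquad\frac{|I\setminus X|}{|I|}\ge\frac{|I'\setminus Y|}{|I'|}-\tau.\tag{6}$$
Also $|I|,|J'|\le5w$ and $b/(5w)=\rho\tau$. It suffices to treat two cases.

*Suppose $\sigma(X)=+$.* If $\psi(X)=+$, then (6) gives $\psi'(Y)=+$. Otherwise $\chi_W(X)=+$, so $X$ contains more than $b$ elements of $W\setminus S$. Since $W\cap W'=\emptyset$, these elements lie in $J'$. Thus $|Y\cap J'|/|J'|>\rho\tau$, and again $\psi'(Y)=+$. Hence $\sigma'(Y)=+$.

*Suppose $\sigma'(Y)=-$.* If $\psi'(Y)=-$, then (6) gives $|I\setminus X|/|I|>j\tau$. Otherwise $\chi'_{W'}(Y)=-$, so $Y$ misses more than $b$ elements of $S\cap W'\subseteq I$. Thus $|I\setminus X|/|I|>\rho\tau\ge j\tau$. In either case $\psi(X)\ne0$, so $\sigma(X)\ne0$. The previous case excludes $\sigma(X)=+$. Hence $\sigma(X)=-$, and the claim follows.

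Now define
$$\underline\sigma(X)=\max_{\substack{X'\subseteq X\\X'\text{ old-typical}}}\sigma(X'),\qquad\overline\sigma(X)=\min_{\substack{Y\supseteq X\\Y\text{ new-typical}}}\sigma'(Y).$$
These are well defined because $\emptyset$ and $N_0$ are typical in both senses. Both are monotone, and the claim gives $\underline\sigma\le\overline\sigma$. Since $\sigma$ and $\sigma'$ are monotone, $\underline\sigma=\sigma$ on old-typical sets and $\overline\sigma=\sigma'$ on new-typical sets. ∎

**What if solutions are small?** METAM expects good solutions to contain few augmentations. Suppose a wrapper need only be correct on sets of size at most $k\le n$, and $q<2^k$. Then Theorem 1 holds with $k$ in place of $n$. The upper bound carries over because Algorithm 1 queries only subsets of its input. For the lower bound, use utilities that ignore all but $k$ candidates.

### B. Wrappers with Memory

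Now let a wrapper keep $s$ bits of writable memory between calls. It *serves $H$ calls with error $E$* if, for each $u\in\mathcal M_\epsilon$, the following holds with probability at least $2/3$ over the seed. On every sequence of at most $H$ calls, the answers are within $E$ of $u$ and agree with some monotone function.

**Theorem 2.** *There is an absolute constant $c>0$ such that a $q$-query wrapper serving $H\le2^{0.99n}$ calls with error less than $c\min\{1,\epsilon n/r\}$ needs $s\ge H/(12nq)-1$ bits.*

*Proof.* We may assume $H\ge3$. As in Theorem 1, we may also assume that $n/r$ is large. Use the utility from that proof with $K=\lfloor(H-1)/2\rfloor$ addresses, and choose $c$ so that the error is less than $D/2$.

Call the wrapper on all $2K$ test sets and record its final memory. For a successful seed, one more call from this memory on any test set must repeat the earlier answer on that set. The recorded memory is therefore an index with which a wrapper in the sense of Definition 2 passes all tests. Lemma 1 forces $K\le6nq(s+1)-1$. Hence $H\le2K+2\le12nq(s+1)$. ∎

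### C. Utilities with a Submodularity Ratio

**Theorem 3.** *Suppose $(40n/\epsilon^2)^2\le q<2^n$, and put $x=\epsilon n/\log q$. Every $q$-query wrapper on $\mathcal M_{\epsilon,\gamma}$ has error $\Omega(\min\{1,x\})$, even if $f$ is submodular and the wrapper has an index of $2^{n/10}$ bits. If $x\le1/2$, Algorithm 2 with $\eta=x^{1/\gamma}$ has error at most $12\gamma^{-1}x\log(1/x)$.*

*In particular, fix $\gamma>0$ and an integer $c\ge7$, and let $q=n^c$. Error $o(1)$ is achievable on $\mathcal M_{\epsilon,\gamma}$ if and only if $\epsilon=o(\log n/n)$. It is achievable on $\mathcal M_\epsilon$ if and only if $\epsilon=o(1/n)$.*

*Proof.* The lower bound is Lemma 6. For the upper bound, apply Lemma 5 with $\eta^\gamma=x$. We have $r'\ge\gamma\log q/(2\log(1/x))$ and $\epsilon\le x$. The error is therefore at most
$$8\gamma^{-1}x\log(1/x)+4x\le12\gamma^{-1}x\log(1/x).$$
For $q=n^c$ and large $n$, the hypothesis on $q$ holds whenever $\epsilon\ge1/n$. A smaller $\epsilon$ can be replaced by $1/n$ in the upper bound. This gives the first threshold. The second follows from Theorem 1, since $r=O(1)$. ∎

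**Lemma 5.** *If $q\ge(40n/\epsilon^2)^2$, Algorithm 2 has error at most $4\epsilon n/r'+3\epsilon+\eta^\gamma$ on $\mathcal M_{\epsilon,\gamma}$.*

*Proof.* Let $F(S)=\mathbb E f(S\setminus B_1)$, a monotone function. We first show that
$$0\le f(S)-F(S)\le\eta^\gamma.\tag{7}$$
Let $S_p$ keep each element of $S$ independently with probability $p$, and put $G(p)=f(S)-\mathbb Ef(S_p)\ge0$. Then
$$-(1-p)G'(p)=\mathbb E\sum_{i\in S\setminus S_p}\big(f(S_p\cup\{i\})-f(S_p)\big)\ge\gamma G(p).$$
So $G(p)(1-p)^{-\gamma}$ is nonincreasing. Since $G(0)\le1$, taking $p=1-\eta$ gives (7).

Next fix $T\subseteq T'$ with $|T'\setminus T|<r'$. The number of indices with $B_i\supseteq T'\setminus T$ is binomial, with mean at least $q\eta^{r'-1}\ge\sqrt q\ge40n/\epsilon^2$. By the Chernoff bound, it is below $20n/\epsilon^2$ with probability at most $e^{-5n}$.

Conditioning on these indices does not affect the sets $B_i\cap T$. When there are at least $20n/\epsilon^2$ of them, Hoeffding's inequality puts $\operatorname{avg}(T,T')$ within $\epsilon$ of $\mathbb Eu(T\setminus B_1)$, except with probability $2e^{-40n}$. There are at most $3^n$ pairs. So with probability at least $2/3$, all of them satisfy
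$$|\operatorname{avg}(T,T')-F(T)|\le2\epsilon.$$

Assume this event. The max–min in step 3 is then within $2\epsilon$ of $\max_TF(T)=F(S)$. Together with (7) and $|u-f|\le\epsilon$, this gives the error bound.

Finally, let $S\subseteq S'$ lie in layers $j\le j'$. If $j=j'$, passing to $S'$ enlarges the range of the maximum and shrinks the range of the minimum, so $v(S)\le v(S')$. If $j<j'$, then
$$v(S)\le4\epsilon j+F(S)+2\epsilon\le4\epsilon j'+F(S')-2\epsilon\le v(S').\qquad∎$$

**Lemma 6.** *Let $q\ge8n$ and $x=\epsilon n/\log q$. On utilities within $\epsilon$ of a monotone submodular function with values in $[0,1]$, every $q$-query wrapper with a $2^{n/10}$-bit index has error $\Omega(\min\{1,x\})$.*

*Proof.* Put $d=\lceil\log(4nq)\rceil\le2\log q$. If $d>n/1000$, then $x<2000\epsilon$. The bound $\epsilon/2$ from the proof of Theorem 1 then suffices, since its example is a perturbation of the zero function.

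Otherwise, take $\rho=96$ and $\ell=\lfloor n/(400d)\rfloor$, with $b=\ell d$ and $w=\rho b$. Then $n/800\le b\le n/400$. Fix a clock $C$, which has $193b\le n/2$ elements.

**Addresses.** By the Gilbert–Varshamov bound, there are at least $2^{0.139n}$ subsets of $N\setminus C$ whose pairwise symmetric differences have size at least $n/10$. Since $n\ge1000$, at least $2^{n/8}$ of them have a common size $z$. Use these as addresses $Z_a$. Their number exceeds $6nq(2^{n/10}+1)$, because $6nq\le2^{d+1}$.

**Chains.** Put $h=z+w$ and $\kappa=\min\{1/n,\epsilon/(2d)\}$. For an address $Z$, let $S_0$ consist of $Z$ and $w$ uniform elements of $C$, and make $\ell$ uniform ticks. Define
$$\phi_*(X)=\kappa\min\{|X|,\,h+b\},\qquad\phi_t(X)=\min\big\{\phi_*(X),\ \kappa(|X\setminus S_t|+h-td)\big\}.$$
These functions take values in $[0,1]$ and satisfy $\phi_t\le\phi_{t-1}\le\min\{\phi_*,\phi_t+\epsilon\}$.

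If $\phi_t(X)<\phi_*(X)$, then $|X\cap S_t|>h-td$ and $|X\setminus S_t|<b+td$. Since $|S_t|=h+td$, it follows that
$$\phi_t(X)<\phi_*(X)\ \Longrightarrow\ |X\triangle S_t|<4b.\tag{8}$$
In particular, $\phi_{t-1}$ and $\phi_t$ differ only on near sets.

Let $u_t$ equal $\phi_{t-1}$ on early sets and $\phi_t$ on late sets. Then $u_t$ is within $\epsilon$ of $\phi_t$. By symmetry, both cases of Lemma 2 apply, and they give (H2) because $2^{-d}\le1/(4nq)$. The drop is $D=\kappa b\ge\min\{1,x\}/3200$.

**The combined utility.** The families $\mathcal X_a=\{X:|(X\setminus C)\triangle Z_a|<4b\}$ are disjoint, since $8b<n/10$. Form $u$ as in Lemma 1, with $u=\phi_*$ outside these families. Let $\phi^a$ be the view at the larger set $T^a$ of test $a$, and put $f=\min_a\phi^a$. By (8), $f=\phi^a$ on $\mathcal X_a$ and $f=\phi_*$ outside the families. Thus $f$ is monotone and $|u-f|\le\epsilon$.

It remains to show that $f$ is submodular. The function $f/\kappa$ is the minimum of the terms $|X\setminus A|+\alpha$, where $(A,\alpha)$ ranges over $(\emptyset,0)$, $(N,h+b)$, and one pair $(T^a,\alpha_a)$ for each address, with $\alpha_a\ge h-b$. Let $(A,\alpha)$ and $(A',\alpha')$ attain the minimum at $X$ and $Y$. Checking each element separately gives
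$$\frac{f(X)+f(Y)}\kappa\ge|(X\cap Y)\setminus(A\cap A')|+|(X\cup Y)\setminus(A\cup A')|+\alpha+\alpha'.$$

If $A$ and $A'$ are nested, the right side is the sum of a term for $X\cap Y$ and a term for $X\cup Y$. Otherwise they belong to different addresses, so
$$|A\cap A'|\le h+b-n/20\le h-3b.$$
The right side is then at least $|X\cap Y|+(h+b)$, which is again such a sum. In both cases $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$. Lemma 1 now rules out error below $D/2$. ∎

## V. Related Work

**Goal-oriented data discovery.** METAM [1] proposes the wrapper that motivates this paper. Our bounds concern the claim that a black-box utility can be made monotone. They do not contradict its experiments, and they do not prevent a search algorithm from being analyzed directly under noise.

**Local reconstruction.** Wrappers are a form of the local filters of Saks and Seshadhri [7]. The closest earlier result is by Awasthi, Jha, Molinaro and Raskhodnikova [2], who extend a nonadaptive bound of Bhattacharyya et al. [8]. They show that monotonicity filters on the hypercube need exponentially many queries, even with additive error. Their filters must produce a monotone function from every input, but need be accurate only on monotone inputs. The two models are therefore formally incomparable, and their bound gives no dependence on a noise level.

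Gergatsouli, Lucier and Tzamos [3] prove exponential bounds for restoring monotonicity while preserving expected value, again without a small-noise promise. The correctors of [9], [10] control average error. By Theorem 1, coming within a constant factor of the best *maximum* error takes $2^{\Omega(n)}$ queries. Chierichetti, Dasgupta and Kumar [11] give a filter for approximately submodular functions.

**Techniques.** Algorithm 1 is a simple extension of Tardos's padding [6]. Chains of indistinguishable instances are familiar from distributed agreement [12], and hidden random sets were used against black-box monotone reductions by Chawla, Immorlica and Lucier [13]. Planting many test pairs, and addressing them by a middle layer, are standard in lower bounds for filters and testers [14], [15]. The union bound over indices is also standard. The functions in Lemma 6 are scaled matroid ranks of the kind used in [16], [17]. To our knowledge, the trade-off in Theorem 1, the clock replacement that makes it tight, and the separation in Theorem 3 are new.

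## VI. Conclusions

We determined the optimal error of a wrapper that makes a noisy utility monotone. With a polynomial budget, padding by size is optimal up to a constant factor, even against wrappers with a very large index. Small solution sets reduce the loss, and recording past answers removes it. Submodularity raises the tolerable noise from order $1/n$ to order $\log n/n$. Below that threshold, our bounds for submodular utilities differ by a factor $O(\log(1/x))$, and we leave this gap open.
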